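\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large\bf The largest distance from a quasi-copula to the set of copulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\smallskip

\begin{center}{\bf Abstract}\end{center}

\noindent
We prove that every bivariate quasi-copula lies within uniform distance $1/12$ of a copula. The distance equals $1/12$ if and only if the quasi-copula assigns mass $-1/3$ to the square $[1/3,2/3]^2$. We also prove that, as $n\to\infty$, the largest distance from an $n$-quasi-copula to the set of $n$-copulas tends to $0.54306\ldots$, the reciprocal of the positive root of $\tau+e^{-\tau}=2$. The rate of convergence is $n^{-1/2}$, up to a logarithmic factor.
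\bigskip

\section{Introduction}

Quasi-copulas first appeared in the work of Alsina, Nelsen and Schweizer \cite{Alsina1993} on operations on distribution functions. They enter dependence modeling because the pointwise supremum and infimum of a set of copulas are quasi-copulas, but need not be copulas \cite{Nelsen2004}. Bounds obtained under partial information on dependence are therefore often expressed through functions that describe no random vector \cite{Lux2017}. A survey is given in \cite{Arias2020}.

By \cite{Cuculescu2001,Genest1999}, an {\it $n$-quasi-copula} is a function $Q\colon[0,1]^n\to[0,1]$ such that:
\begin{enumerate}
\item $Q(u)=0$ if some coordinate of $u$ is $0$, and $Q(u)=u_i$ if all coordinates other than $u_i$ are $1$;
\item $Q$ is nondecreasing in each variable; and
\item $|Q(u)-Q(v)|\le\sum_i|u_i-v_i|$ for all $u,v$.
\end{enumerate}
Such a function lies between $W^n(u)=(\sum_iu_i-n+1)_+$ and $M^n(u)=\min_iu_i$, where $x_+=\max(x,0)$. The {\it mass} $V_Q(B)$ of a box $B=\prod_i[a_i,b_i]$ is the sum of the values of $Q$ at the vertices of $B$, with a minus sign at the vertices that use an odd number of the $a_i$. The {\it copulas} are the quasi-copulas for which no box has negative mass.

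How far can a quasi-copula be from a copula? This question has mostly been approached through the mass of a single box. The least possible mass is $-1/3$ for $n=2$ \cite{Nelsen2002} and $-4/5$ for $n=3$ \cite{DeBaets2007}. For $n=4$, \'Ubeda-Flores \cite{Ubeda} found the extreme values $-9/7$ and $2$, and conjectured a formula for the minimum in every dimension. The conjecture was disproved in \cite{Belsak}, and the extreme values for general $n$ were obtained in \cite{OVZ}. The defect functions of Dibala {\it et al.} \cite{Dibala2016} are also built from single boxes.

Here we measure the distance itself. Put
$$d(Q)=\min\{\|Q-C\|_\infty: C\text{ is an $n$-copula}\},\qquad D_n=\max\{d(Q):Q\text{ is an $n$-quasi-copula}\}.$$
Both extrema are attained, by the Arzel\`a--Ascoli theorem, and $D_n$ is the Hausdorff distance between the two classes. A box of mass $-v$ forces $d(Q)\ge v/2^n$, so $D_2\ge1/12$. The results above give no upper bound for $D_n$, since an approximating copula has to correct all boxes at once. Omladi\v{c} and Stopar \cite{OS2020} showed that this is a real obstacle. Their criterion for the existence of a copula between two bivariate bounds involves arbitrary finite collections of rectangles, and single rectangles do not suffice; see also \cite{Kosir2026}.

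In Section \ref{sec:two} we prove that $D_2=1/12$ and find all the extremal quasi-copulas. In Section \ref{sec:high} we compute the limit of $D_n$, which turns out to exceed $1/2$. To our knowledge, neither value was known. Section \ref{sec:concl} discusses the exact values of $D_n$ for $n\ge3$, which remain open.

\section{The distance from a 2-quasi-copula to the copulas}\label{sec:two}

Our main result allows the error to be divided in any proportion between the two sides of $Q$.

\begin{theorem}\label{th:main}
Let $Q$ be a $2$-quasi-copula and let $\alpha,\beta\ge0$ with $\alpha+\beta=1/6$. Then there is a copula $C$ such that
$$Q-\alpha\le C\le Q+\beta.$$
If $V_Q([1/3,2/3]^2)=-1/3$, there is no such copula when $\alpha+\beta<1/6$. In particular, $D_2=1/12$.
\end{theorem}

The proof has three steps. Linear programming duality turns the best approximation on a grid into a nonnegative weight on the cells; this step is a form of the criterion of \cite{OS2020}. We then represent the weight as the winding number of a system of axis-parallel polygons. Such polygons are a classical tool in approximation by sums of univariate functions \cite{Diliberto1951}. Finally, we compare their winding number with their rotation number \cite{Whitney1937}, and obtain an identity from which the bound can be read off.

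We use compass directions in the unit square. A point $w=(x,y)$ divides the square into four closed {\it quadrants} $\SW(w)$, $\SE(w)$, $\NW(w)$ and $\NE(w)$, whose masses are, respectively,
\begin{equation}\label{eq:quad}
Q(w),\qquad y-Q(w),\qquad x-Q(w),\qquad 1-x-y+Q(w).
\end{equation}
By conditions 1--3, {\it every box with a side on the boundary of the square has nonnegative mass}. Rotating a mass distribution by a quarter turn takes quasi-copulas to quasi-copulas and copulas to copulas, and reverses the sign of $C-Q$.

Fix $0<\lambda<1$ and an integer $m\ge2$. Divide the square into $m^2$ equal {\it cells}, and call their vertices {\it nodes}. Let $r=r_m\ge0$ be the least number for which some copula $C$ satisfies
\begin{equation}\label{eq:grid}
-(1-\lambda)r\le C-Q\le\lambda r\quad\text{at every node},
\end{equation}
and fix such a $C$. Our aim is to show that $r\le1/6$, so we assume $r>0$. A quarter turn only interchanges $\lambda$ and $1-\lambda$. Hence, in the arguments below, it suffices to treat one of the four directions.

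Let $f$ be a real function on the cells, with value $f(i,j)$ in the $i$th column and $j$th row. At an interior node $(k/m,l/m)$ put
$$\Delta f(k,l)=f(k+1,l+1)+f(k,l)-f(k,l+1)-f(k+1,l).$$
Summing over cells $z$ and interior nodes $w$, define
$$\langle f,Q\rangle=\sum_zf(z)V_Q(z),\qquad
N(f)=\sum_w\bigl[\lambda(\Delta f(w))_++(1-\lambda)(-\Delta f(w))_+\bigr].$$
Since $C=Q$ on the boundary, summation by parts gives, for $f\ge0$,
\begin{equation}\label{eq:weak}
-\langle f,Q\rangle=\sum_w\Delta f(w)\,(C-Q)(w)-\langle f,C\rangle\le rN(f).
\end{equation}
Equality holds if and only if $f$ satisfies (a) and (b) below.

\begin{lemma}\label{le:dual}
There is a nonzero function $f$ on the cells, with nonnegative integer values, such that:
\begin{enumerate}
\item[\rm(a)] $V_C(z)=0$ whenever $f(z)>0$;
\item[\rm(b)] $C-Q=\lambda r$ where $\Delta f>0$, and $C-Q=-(1-\lambda)r$ where $\Delta f<0$;
\item[\rm(c)] $f$ vanishes on every cell that meets the boundary of the square.
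\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the product of the intervals $[Q(w)-(1-\lambda)r,\,Q(w)+\lambda r]$ over the interior nodes. The restrictions of copulas to these nodes form a convex set, which misses the interior of $\mathcal I$ by the minimality of $r$. So there is a vector $\sigma\ne0$ such that
$$\sum_w\sigma(w)C'(w)\ge\sum_w\sigma(w)y(w)\quad\text{for all copulas $C'$ and all $y\in\mathcal I$}.$$
Taking $C'=C$ shows that (b) holds with $\sigma$ in place of $\Delta f$. Taking $y=C$ shows that $C$ minimizes $\langle g,C'\rangle$, where $g(z)=\sum_{w:\,z\subseteq\SW(w)}\sigma(w)$. The arrays of cell masses of copulas are exactly the nonnegative arrays with row and column sums $1/m$. By duality for the transportation problem, some function $f(i,j)=g(i,j)-a_i-b_j$ is nonnegative and satisfies (a). Since $\Delta f=\sigma$, we have $-\langle f,Q\rangle=rN(f)>0$.

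After scaling, it follows that the closed set
$$\mathcal F=\{f\ge0:\ -\langle f,Q\rangle\ge1\ge rN(f)\}$$
is nonempty. By \eqref{eq:weak}, all its members are nonzero and satisfy (a) and (b). Choose $f\in\mathcal F$ with $\sum_zf(z)$ minimal. We claim that $f$ satisfies (c).

Suppose that $f$ does not vanish on the first column. We shall find a box $B$, made of cells and with a side on the western boundary, such that $f>0$ on $B$ and $N(f-t1_B)\le N(f)$ for small $t>0$. Since $V_Q(B)\ge0$, this gives $f-t1_B\in\mathcal F$, a contradiction.

If $f(1,\cdot)$ is constant, take for $B$ the first column; then $\Delta1_B=0$. Otherwise, let $J=\{j_0+1,\ldots,j_1\}$ be a maximal interval of rows on which $f(1,\cdot)$ takes its largest value. Call an interior node with indices $(k,l)$ {\it useful} if
$$\Delta f(k,l)>0\text{ and }j_0<l\le j_1,\qquad\text{or}\qquad \Delta f(k,l)<0\text{ and }j_0\le l<j_1.$$
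Let $(k,l)$ be a useful node with $k$ minimal, and put $k=m$ if there is none. For $1\le j<m$ we have
$$f(i,j+1)-f(i,j)=f(1,j+1)-f(1,j)+\sum_{h=1}^{i-1}\Delta f(h,j).$$
For $i\le k$, this is zero if $j_0<j<j_1$, positive if $j=j_0$, and negative if $j=j_1$. Thus $f(i,\cdot)$ is constant on $J$ and is larger there than on an adjacent row. Consequently $f>0$ on $\{1,\ldots,k\}\times J$.

If $k=m$, let $B$ be this whole strip; again $\Delta1_B=0$. If $k<m$, let $B$ consist of the first $k$ cells of the rows $j_0+1,\ldots,l$ when $\Delta f(k,l)>0$, and of the rows $l+1,\ldots,j_1$ when $\Delta f(k,l)<0$. Then $\Delta1_B(k,l)=\pm1$ has the sign of $\Delta f(k,l)$. There is at most one other interior node where $\Delta1_B\ne0$, and there it has the opposite value. In the first case, subtracting $t1_B$ lowers the term of $N(f)$ at $(k,l)$ by $\lambda t$ and raises the other term by at most $\lambda t$. In the second case the same holds with $1-\lambda$ in place of $\lambda$. This proves (c).

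Finally, $f\ge0$ and (a)--(c) amount to a finite homogeneous system of linear equations and weak inequalities with integer coefficients. As it has a nonzero solution, it has a nonzero integer solution.
\end{proof}

Fix $f$ as in Lemma \ref{le:dual}, and call a node {\it positive} or {\it negative} according to the sign of $\Delta f$. On the common side of two adjacent cells $z,z'$ draw $|f(z)-f(z')|$ arrows, directed so that the cell with the larger value is on their left. By (c), all arrows join interior nodes. At a node $w$, the number of incoming minus outgoing arrows is $-\Delta f(w)$ for horizontal arrows and $\Delta f(w)$ for vertical ones.

At each node, match the incoming arrows with the outgoing ones, first going straight as often as possible and then arbitrarily. This splits the arrows into closed directed polygons, which may cross or overlap. An {\it edge} is the part of a polygon between two consecutive turns. There are $|\Delta f(w)|$ turns at $w$. Horizontal edges run from a positive node to a negative one, and vertical edges from a negative node to a positive one.

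Let $L$ and $R$ be the total numbers of left and right turns, so that $L+R>0$. Half of the turns are at positive nodes. Hence $N(f)=(L+R)/2$, and equality in \eqref{eq:weak} reads
\begin{equation}\label{eq:value}
\langle f,Q\rangle=-r(L+R)/2.
\end{equation}

For an edge $e$, let $H_e$ be the box that has $e$ as one side and extends, to the left of $e$, as far as the boundary of the square. Now let a point travel along the polygons carrying a ray that is perpendicular to the current edge and points to its right. At a turn $t$ the ray rotates through a right angle and sweeps out a quadrant, which we denote by $S_t$. For instance, let $e$ run eastwards from $(x,y)$ to $w=(x',y)$. Then $H_e=[x,x']\times[y,1]$, and the turn at $w$ sweeps out $\SE(w)$ if it is a left turn and $\SW(w)$ if it is a right turn.

\begin{lemma}\label{le:right}
At a right turn $t$, each of the three quadrants other than $S_t$ has $Q$-mass at least $r$. Hence $V_Q(S_t)\le1-3r$.
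\end{lemma}

\begin{proof}
Let $v$ be a node with $\Delta f(v)\ne0$. It is a vertex of a cell $(i,j)$ with $f(i,j)>0$. By (c),
$$\sum_{k<i,\ l\ge j}\Delta f(k,l)=-f(i,j)<0,$$
so $\NW(v)$ contains a negative node $v'$. Since $C$ is a copula, \eqref{eq:quad} and (b) give
$$V_C(\NW(v))\ge V_C(\NW(v'))=V_Q(\NW(v'))+(1-\lambda)r\ge(1-\lambda)r.$$
In the same way $V_C(\SE(v))\ge(1-\lambda)r$. Likewise $\NE(v)$ contains a positive node, and $V_C(\NE(v))\ge\lambda r$.

We may assume that $t$ is a turn from east to south, at a negative node $w$. The incoming edge starts at a positive node $p$ to the west of $w$, and the outgoing edge ends at a positive node $p'$ to the south of $w$. The boxes $H_e$ of these two edges have nonnegative mass. Therefore
\begin{align*}
V_Q(\NW(w))&\ge V_Q(\NW(p))=V_C(\NW(p))+\lambda r\ge r,\\
V_Q(\SE(w))&\ge V_Q(\SE(p'))=V_C(\SE(p'))+\lambda r\ge r.
\end{align*}
Finally, $V_Q(\NE(w))=V_C(\NE(w))+(1-\lambda)r\ge r$.
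\end{proof}

\begin{lemma}\label{le:identity}
Summing over all edges and turns of the polygons, we have
\begin{equation}\label{eq:identity}
\sum_eV_Q(H_e)+\sum_{t\ {\rm left}}V_Q(S_t)+\sum_{t\ {\rm right}}\bigl(1-3r-V_Q(S_t)\bigr)=\frac{L+3R}{4}\,(1-6r).
\end{equation}
\end{lemma}

\begin{proof}
Identify a cell with its center $z$. Among the edges crossed by the four axis-parallel half-lines from $z$, let $\ell(z)$ have $z$ on their left and let $\rho(z)$ have $z$ on their right. Thus $\ell(z)$ is the number of edges with $z\in H_e$. Adding the jumps of $f$ along each of the four half-lines and using (c), we get
$$\ell(z)-\rho(z)=4f(z).$$
For the same reason, the total winding number of the polygons about $z$ is $f(z)$.

Let $s_L(z)$ and $s_R(z)$ be the numbers of left and right turns with $z\in S_t$. As the moving point $x$ traverses all the polygons, its ray makes $(L-R)/4$ counterclockwise revolutions, and the vector $z-x$ makes $f(z)$ of them. So the angle from $z-x$ to the ray makes $(L-R)/4-f(z)$ revolutions. This angle passes through a multiple of $2\pi$ exactly when the ray meets $z$. If that happens along an edge, the ray keeps its direction and $z-x$ rotates clockwise, so the angle is increasing. The angle is also increasing at a left turn, and it is decreasing at a right turn. Hence
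$$\rho(z)+s_L(z)-s_R(z)=(L-R)/4-f(z).$$

Adding the two equations gives $\ell(z)+s_L(z)-s_R(z)=(L-R)/4+3f(z)$. Multiply by the $Q$-mass of the cell and sum over all cells. By \eqref{eq:value},
$$\sum_eV_Q(H_e)+\sum_{t\ {\rm left}}V_Q(S_t)-\sum_{t\ {\rm right}}V_Q(S_t)=\frac{L-R}4-\frac{3r(L+R)}2.$$
Adding $R(1-3r)$ to both sides yields \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The boxes $H_e$ and $S_t$ have a side on the boundary of the square. Together with Lemma \ref{le:right}, this shows that every term on the left of \eqref{eq:identity} is nonnegative. Hence $r_m\le1/6$ for every $m$.

Copulas are $1$-Lipschitz and form a compact set. Letting $m\to\infty$ along a subsequence in \eqref{eq:grid}, we obtain a copula $C$ with $-(1-\lambda)/6\le C-Q\le\lambda/6$ on the whole square. The cases $\lambda=0$ and $\lambda=1$ follow by compactness as well.

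If $V_Q([1/3,2/3]^2)=-1/3$ and a copula $C$ satisfies $Q-\alpha\le C\le Q+\beta$, then
$$0\le V_C([1/3,2/3]^2)\le-1/3+2(\alpha+\beta),$$
so $\alpha+\beta\ge1/6$. Such a quasi-copula is given in Example \ref{ex:one} below.
\end{proof}

Identity \eqref{eq:identity} also determines the cases of equality.

\begin{theorem}\label{th:equality}
A $2$-quasi-copula $Q$ satisfies $d(Q)=1/12$ if and only if $V_Q([1/3,2/3]^2)=-1/3$.
\end{theorem}

\begin{proof}
The condition is sufficient by Theorem \ref{th:main}. Assume that $d(Q)=1/12$ and $V_Q([1/3,2/3]^2)\ne-1/3$. We shall show that, on a fine grid, the polygons have negative winding number about $o=(1/2,1/2)$, which contradicts $f\ge0$.

A {\it chain} is a path in the closed unit square made of twelve directed edges, alternately horizontal and vertical, together with a choice of a left or right turn at each of its two ends. It thus has thirteen turns. Its vertices need not be nodes, and an edge may have length zero, in which case it still carries a direction. The chains form a compact space.

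Define the {\it slack} of an edge $e$ as $V_Q(H_e)$, that of a left turn $t$ as $V_Q(S_t)$, and that of a right turn as the sum of $|V_Q(T)-1/6|$ over the three quadrants $T$ that are not swept out. The slack of a chain is the sum of the slacks of its edges and turns. It is a continuous nonnegative function of the chain.

Say that a horizontal edge {\it passes below} $o$ if its height is less than $1/2$ and its ends lie strictly on opposite sides of the line $x=1/2$. For a chain, let $\kappa$ be the number of eastward edges passing below $o$ minus the number of westward ones. We claim that {\it every chain of slack zero has a neighborhood on which $\kappa\le-1$}.

Consider a chain of slack zero. At a point of an edge $e$, let $a$ and $b$ be the masses of the two quadrants to the left of $e$, with $a$ ahead and $b$ behind. They do not depend on the point, because $V_Q(H_e)=0$. Attach to $e$ the triple $(a,b,c)$, where $c=1-a-b$ is the distance from $e$ to the side of the square on its right.

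At a left turn, the quadrant ahead and to the right has mass $0$, so the next edge has the triple $(b,c,a)$. At a right turn, both edges have the triple $(1/6,1/6,2/3)$. An eastward edge lies at height $c$. It starts at abscissa $b$ or $1/3$, according as the preceding turn is left or right. It ends at abscissa $1-a$ or $2/3$, according as the following turn is left or right.

Suppose first that all turns are left turns. Then the three eastward edges carry the three cyclic shifts of one triple. For each of these shifts $(a,b,c)$ we therefore have
$$Q(a,b)=Q(b,c)=Q(c,a)=0,\qquad Q(b+c,c)=c.$$
Apply the inequality $Q(u)-Q(v)\le\sum_i(u_i-v_i)_+$ with $u=(b+c,c)$, first with $v=(c,a)$ and then with $v=(a,b)$. This gives
$$\min(a,c)\le b,\qquad\min(b,c)\le(b+c-a)_+.$$
By the first inequality, the least entry of the triple occurs at least twice. If that entry is positive, the second inequality gives $a\le\max(b,c)$ for every shift, so the greatest entry also occurs at least twice. Then $a=b=c=1/3$. The chain runs around $[1/3,2/3]^2$ and the four outer quadrants have mass $0$. By \eqref{eq:quad} this square has mass $-1/3$, which we have excluded. So the least entry is $0$.

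Thus, with or without right turns, all the triples are cyclic shifts of $(s,s,1-2s)$, where $s=0$ or $s=1/6$. Call an edge {\it long} if its triple is exactly $(s,s,1-2s)$. An eastward edge that is not long has left turns at both ends, so it projects onto $[s,2s]$ or $[1-2s,1-s]$. An eastward long edge has height at least $2/3$, and its projection covers $[1/3,2/3]$. By symmetry, a westward long edge has height at most $1/3$, and its projection covers $[1/3,2/3]$.

Successive long edges are separated by one right turn or by three left turns. Hence the twelve edges include long edges in all four directions. In every sufficiently close chain, some westward edge therefore passes below $o$ and no eastward edge does. This proves the claim. By compactness, there is $\eta>0$ such that $\kappa\le-1$ for every chain of slack less than $\eta$.

Now take $\lambda=1/2$ and let $m$ tend to infinity through odd values, so that $o$ is the center of a cell. Since $d(Q)\le r_m/2+2/m$, we have $r_m\to1/6$. Put $K=L+R$. By Lemmas \ref{le:right} and \ref{le:identity}, the total slack of the edges and turns of the polygons is at most
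$$\frac{L+3R}4(1-6r_m)+3R\Bigl(\frac16-r_m\Bigr)\le2K(1-6r_m).$$
Each of the $K$ edges starts a chain, obtained by following its polygon cyclically. The average slack of these chains is at most $26(1-6r_m)$. So the proportion of them with slack at least $\eta$ tends to $0$. As $\kappa\le12$, the sum of $\kappa$ over the $K$ chains is negative for large $m$. But this sum counts every edge twelve times, so it equals $12f(o)\ge0$, a contradiction.
\end{proof}

We mention two consequences of Theorem \ref{th:main}. First, if $Q_1$ and $Q_2$ are $2$-quasi-copulas with $Q_2\ge\min(Q_1+1/6,M^2)$, then some copula lies between them, and $1/6$ cannot be lowered.

Second, an $m\times m$ alternating sign matrix, divided by $m$, gives the cell masses of a quasi-copula (see \cite{Kosir2026}). Hence its corner sums differ by at most $m/12$ from those of some doubly stochastic matrix. When $3$ divides $m$, this is attained by the block matrix with block rows $(0,I,0)$, $(I,-I,I)$ and $(0,I,0)$.

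The first example below exhibits an extremal quasi-copula and a nearest copula. The second shows that $d(Q)$ can exceed the lower bound supplied by the worst box of $Q$.

\begin{example}\label{ex:one}
On the $3\times3$ grid, let $Q$ have mass $-1/3$ on the central cell and $1/3$ on each of the four cells sharing a side with it, spread uniformly in each cell. Let $\Pi(u,v)=uv$. Then $C=\frac14Q+\frac34\Pi$ has mass $0$ on the central cell, $1/6$ on the four adjacent cells and $1/12$ on the corner cells. It is a copula, and $\|Q-C\|_\infty=\frac34\cdot\frac19=\frac1{12}$.
\end{example}

\begin{example}
On the $5\times5$ grid, let $Q$ spread uniformly over the cell $(i,j)$ the $(i,j)$ entry of
$$\frac15\begin{pmatrix}0&0&1&0&0\\0&0&0&1&0\\1&0&0&-1&1\\0&1&-1&1&0\\0&0&1&0&0\end{pmatrix}.$$
The least mass of a box is $-1/5$, which gives only $d(Q)\ge1/20$. The cells $(3,3)$, $(3,4)$ and $(4,3)$ form an L-shaped region with six corners and mass $-2/5$. Hence $d(Q)\ge1/15$.
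\end{example}

\section{The distance in high dimensions}\label{sec:high}

We now let the dimension grow. Let $\tau=1.84140\ldots$ be the positive root of $\tau+e^{-\tau}=2$, and put $\theta=1/\tau=0.54306\ldots$

\begin{theorem}\label{th:high}
The sequence $(D_n)$ is nondecreasing and converges to $\theta$. More precisely, there are constants $c_1,c_2>0$ such that, for all $n\ge2$,
$$\frac{c_1}{\sqrt n}\le\theta-D_n\le\frac{c_2\log n}{\sqrt n}.$$
\end{theorem}

\begin{proof}
If $Q$ is an $n$-quasi-copula, then $Q(u)u_{n+1}$ is an $(n+1)$-quasi-copula with margin $Q$. Since margins of copulas are copulas, $D_n\le D_{n+1}$. It is therefore enough to prove the two estimates for large $n$.

\smallskip
{\it Upper bound for $D_n$.} We construct one copula that approximates all quasi-copulas. It uses the Latin hypercube distribution of \cite{McKay1979}. Let $\pi$ be a uniform random permutation of $\{1,\ldots,n\}$ and let $\xi_1,\ldots,\xi_n$ be uniform on $(0,1)$, all independent. Each $Y_i=(\pi(i)-\xi_i)/n$ is uniform on $(0,1)$. For $x\in[0,1]^n$ put $s=\sum_ix_i$ and $P(x)=\Prob(Y_i\ge x_i\text{ for all }i)$. We claim that, for an absolute constant $c>0$ and all large $n$,
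\begin{equation}\label{eq:latin}
P(x)\le e^{-s}\ \text{ for all }x,\qquad P(x)\le e^{-s}-c/\sqrt n\ \text{ if }1\le s\le2.
\end{equation}

Almost surely, $Y_i\ge x_i$ is equivalent to $\pi(i)>\lfloor nx_i+\xi_i\rfloor$. The variables $\lfloor nx_i+\xi_i\rfloor/n$ are independent, have means $x_i$, and take values in intervals of length $1/n$. Let $y_1\ge\cdots\ge y_n$ be their values in decreasing order, and let $Z$ be their sum. Counting permutations gives
$$P(x)=\E\prod_{j=1}^n\Bigl(1-\frac{ny_j}{n-j+1}\Bigr)_+.$$
The product is at most $\prod_j(1-y_j)$, whose mean is $\prod_i(1-x_i)\le e^{-s}$.

Since $(1-v)_+\le\exp(-v-v^2/2)$ for $v\ge0$, the product is also at most $e^{-Z-G}$, where
$$G=\sum_j\Bigl(\frac{j-1}n\,y_j+\frac{y_j^2}2\Bigr).$$
Let $h=\lceil\sqrt n\,\rceil$. If $Z\ge1/2$, then either $\sum_{j\le h}y_j\ge1/4$ and $G\ge1/(32h)$, or $\sum_{j>h}y_j\ge1/4$ and $G\ge h/(4n)$. In both cases $G\ge1/(64\sqrt n)$. Hoeffding's inequalities \cite{Hoeffding1963} give $\E e^{-Z}\le e^{-s+1/(8n)}$ and, for $s\ge1$, $\Prob(Z<1/2)\le e^{-n/2}$. Thus, for $s\ge1$,
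$$P(x)\le\exp\Bigl(-s-\frac1{64\sqrt n}+\frac1{8n}\Bigr)+e^{-n/2},$$
which proves \eqref{eq:latin}.

Put $\delta=c/(4\sqrt n)$ and $t=\theta-\delta$, so that $t>1/2$ for large $n$. Let $C$ be the distribution function of the following random vector. With probability $1-t$, all its coordinates equal one uniform variable on $(0,1-t)$. With probability $t$, its coordinates are $1-tY_i$. The margins are uniform, so $C$ is a copula. We have $C\ge\min(M^n,1-t)$, and hence $M^n-C\le t$.

If $\min_iu_i\le1-t$, then $C(u)\le1-t<t$. Otherwise put $x_i=(1-u_i)/t$. Then
$$C(u)-W^n(u)=1-t+tP(x)-(1-ts)_+\le\varphi(s)+\delta-t\bigl(e^{-s}-P(x)\bigr),$$
where $\varphi(s)=1-\theta+\theta e^{-s}-(1-\theta s)_+$. The function $\varphi$ is strictly increasing on $[0,\tau]$ and strictly decreasing afterwards, and $\varphi(\tau)=\theta$. For $1\le s\le2$, \eqref{eq:latin} bounds the right-hand side by $\theta+\delta-2\delta=t$. For all other $s$ it is at most $\max(\varphi(1),\varphi(2))+\delta$, which is less than $t$ for large $n$.

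So $C-W^n\le t$. Every $n$-quasi-copula lies between $W^n$ and $M^n$, and is therefore within $\theta-\delta$ of $C$.

\smallskip
{\it Lower bound for $D_n$.} We use a random family of sets, in the spirit of lower bounds for the approximation of set functions such as \cite{Balcan2018}. Put $k=\lfloor\sqrt n\rfloor$ and $p=k(\log n)/n$. Let $B$ be the set of values of $k$ independent uniform elements of $\{1,\ldots,n\}$. We claim that there are subsets $A_1,\ldots,A_{n^2}$ of $\{1,\ldots,n\}$ such that:
\begin{enumerate}
\item[(i)] for every $X\subseteq\{1,\ldots,n\}$, the proportion of indices $j$ with $A_j\cap X=\emptyset$ is at most $e^{-p|X|}+n^{-1/2}$;
\item[(ii)] $\E\max_j|A_j\cap B|\le8\log n$.
\end{enumerate}
Indeed, put each element in each $A_j$ independently with probability $p$. By Hoeffding's inequality, (i) fails with probability at most $2^ne^{-2n}$. For fixed $B$, the mean of $e^{|A_j\cap B|}$ is at most $e^{(e-1)kp}\le n^2$. By Jensen's inequality, the mean of $\max_j|A_j\cap B|$ is then at most $4\log n$. By Markov's inequality, (ii) fails with probability at most $1/2$. This proves the claim.

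Fix such sets and define
$$Q(u)=\max_j\Bigl(\min_{i\in A_j}u_i-\sum_{i\notin A_j}(1-u_i)\Bigr)_+,$$
where an empty minimum is $1$. Each term satisfies conditions 1--3, so $Q$ is a quasi-copula. For a set $T$, let $u^T$ be the point with coordinates $1-1/k$ on $T$ and $1$ elsewhere. Then $Q(u^{A_j})\ge1-1/k$, while
$$Q(u^B)\le\frac{k-|B|+\max_j|A_j\cap B|}k.$$
Since $\E(k-|B|)\le\binom k2/n\le1/2$, (ii) gives $\E Q(u^B)=O(\log n/\sqrt n)$.

Let $C$ be any copula, let $\varepsilon=\|Q-C\|_\infty$, and let $U$ have distribution function $C$. Put $X=\{i:U_i>1-1/k\}$ and $\Lambda=k|X|/n$. Then $\E\Lambda=1$ and $C(u^T)=\Prob(X\cap T=\emptyset)$. Averaging $C(u^{A_j})\ge1-1/k-\varepsilon$ over $j$ and using (i), we get
\begin{equation}\label{eq:A}
\E(1-n^{-\Lambda})\le\varepsilon+O(n^{-1/2}).
\end{equation}
The mean of $C(u^B)$ over $B$ is $\E(1-\Lambda/k)^k$. Since $e^{-x}-(1-x/k)^k\le x^2e^{-x}/k\le1/k$ on $[0,k]$, it follows that
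\begin{equation}\label{eq:B}
\E(1-e^{-\Lambda})\ge1-\varepsilon-O(\log n/\sqrt n).
\end{equation}

The tangent to the concave function $1-e^{-x}$ at $\tau$ is $a+bx$, with $b=2-\tau$ and $a=\tau^2-\tau-1=0.549\ldots$ For large $n$ we have
$$1-e^{-x}\le a(1-n^{-x})+bx+n^{-1/2}\qquad(x\ge0).$$
For $x\ge1/2$ this follows from the tangent bound. For $x\le1/2$, concavity gives $a(1-n^{-x})\ge2a(1-n^{-1/2})x\ge x$.

Put $x=\Lambda$ and take means. By \eqref{eq:A} and \eqref{eq:B}, $1-\varepsilon\le a\varepsilon+b+O(\log n/\sqrt n)$. As $(1-b)/(1+a)=1/\tau$, we conclude that $\varepsilon\ge\theta-O(\log n/\sqrt n)$.
\end{proof}

The copula in the upper bound does not depend on $Q$. Thus, in the worst case and as $n\to\infty$, knowing $Q$ gives no advantage in approximating it. The growth of $D_n$ is already visible in dimension three.

\begin{example}\label{ex:three}
Let $(U_1,U_2,U_3)$ have a copula $C$ as its distribution function, with bivariate margins $C_{ij}$. Almost surely, two of the three variables lie on the same side of $1/2$. The pair $U_i,U_j$ does so with probability $2C_{ij}(1/2,1/2)$. Hence $C_{ij}(1/2,1/2)\ge1/6$ for some pair, whereas the corresponding value of $W^3$ is $0$. It follows that $d(W^3)\ge1/6$, and so $D_n\ge2D_2$ for all $n\ge3$.
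\end{example}

\section{Conclusion}\label{sec:concl}

In dimension two, a region more complicated than a box can push a quasi-copula further from the copulas than any of its boxes does. Nevertheless, the largest possible distance, $1/12$, is reached only by the quasi-copulas that have the extreme box of \cite{Nelsen2002}. In high dimensions the largest distance approaches $0.54306\ldots$ from below.

We have not determined $D_n$ for any fixed $n\ge3$, since the polygons of Section \ref{sec:two} have no evident analogue in space. Example \ref{ex:three} suggests a first question: is $D_3=1/6$? We also do not know whether the logarithm in Theorem \ref{th:high} can be removed.

\end{document}
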